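# Quasi-maximum likelihood estimation of periodic GARCH processes with unknown real periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops the asymptotic theory of the quasi-maximum likelihood estimator (QMLE) for a GARCH$(p,q)$ process whose coefficients follow an unknown smooth seasonal profile with one or several unknown real periods. No moment of the observed process is assumed. The accuracy attainable for the periods is decided by their arithmetic. Suppose the profile has $s$ bounded derivatives and the frequency vector $\lambda$ satisfies $|k|^{2s}\,\mathrm{dist}(k'\lambda,\mathbb Z)\to\infty$ along integer vectors $k$, as almost every $\lambda$ does. Then the QMLE of $\lambda$ is asymptotically normal at rate $n^{3/2}$. For Gaussian innovations it is efficient, and no regular estimator exists when the condition fails. For one irrational period with irrationality exponent $\vartheta$, the best rate exponent is $1+\min\{1/2,\,s/(\vartheta-1)\}$, and the QMLE achieves it.

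## 1. Introduction

The periodic GARCH (P-GARCH) model of Bollerslev and Ghysels (1996) describes seasonal volatility by letting the GARCH coefficients repeat with a period $S$. This period is taken to be a known integer. Yet a year is not a whole number of days or weeks, lunar and solar cycles may act together, and the length of a cycle may itself be the quantity of interest. When the period is an arbitrary real number, the same season may never be observed twice. The finite list of seasonal coefficients then becomes an unknown function, to be estimated together with the period.

Aknouche and Bibi (2007) characterized strict periodic stationarity of the P-GARCH model by a Lyapunov exponent. For known integer $S$ they studied the QMLE without moment conditions, following Berkes et al. (2003) and Francq and Zakoïan (2004). Regnard and Zakoïan (2010) allowed non-periodic coefficients driven by an observed sequence of regimes. Unknown periods have mostly been studied for a signal plus noise. The rate $n^{3/2}$ is classical for sinusoids (Walker, 1971; Hannan, 1973). For a signal of unknown shape it was obtained in the white noise model and a discretized version of it (Golubev, 1988; Gassiat and Lévy-Leduc, 2006; Castillo, 2007), and for irregular observation times (Hall et al., 2000; Lévy-Leduc et al., 2008). Serra (2026) gives a Bernstein–von Mises theorem at this rate. For equally spaced data, Sun et al. (2012) and Vogt and Linton (2014) estimate integer periods. We know of no corresponding theory for the coefficients of a GARCH equation. Nor do we know of a result, even for regression, that determines which real periods can be estimated efficiently from equally spaced data.

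This paper answers that question for the GARCH$(p,q)$ model, with any number of frequencies. The estimator is the global QMLE over frequencies and profiles, and the innovations need only a fourth moment. We show that it is regular and asymptotically normal at rate $n^{3/2}$ when
$$|k|^{2s}\,\mathrm{dist}(k'\lambda,\mathbb Z)\to\infty\qquad(|k|\to\infty),$$
and that this condition is necessary for any estimator to be regular. We also characterize, for each slower rate $n^{1+\kappa}$, the frequencies at which it can be attained. The QMLE attains it at all of them, without using any arithmetic information. We assume strictly positive coefficients and $s\ge 3m$, where $m$ is the number of frequencies. The impossibility results are proved for Gaussian innovations.

Several devices are borrowed. The small-moment argument is that of Berkes et al. (2003). Centering time to separate frequency from shape is standard in period estimation, and we use it through a least favorable curve as in Murphy and van der Vaart (2000). Lemma B.5 is a joining argument, a tool applied to statistical fitting by McGoff and Nobel (2020). Small divisors are summed by a spacing argument as in Rüssmann (1975). The change of variable behind the lower bounds is in the spirit of Anosov and Katok (1970).

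Section 2 introduces the model and gives the condition for its existence. Section 3 states the results on estimation. All proofs are in the appendix.

We write $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, $\|z\|_{\mathbb T}=\mathrm{dist}(z,\mathbb Z)$ and $\mathrm e(z)=\exp(2\pi iz)$. Differences of frequencies are taken in $(-1/2,1/2]^m$. A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $\leadsto$ convergence in law. For a function $f$ on $\mathbb T^m$, $\nabla f$ is the Jacobian and $\|f\|_j$ is the $W^{j,\infty}$ norm, that is, the largest essential supremum of a partial derivative of order at most $j$. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line and never depend on $n$ or $t$.

## 2. Existence of the process and some consequences

Let $p,q\ge1$ and $d=1+p+q$. Let $(\eta_t)$ be i.i.d. with $E\eta_t=0$ and $E\eta_t^2=1$. The model is
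$$y_t=\sqrt{h_t}\,\eta_t,\qquad h_t=\omega_t+\sum_{i=1}^q\alpha_{t,i}y_{t-i}^2+\sum_{j=1}^p\beta_{t,j}h_{t-j},\qquad t\in\mathbb Z,\tag{2.1}$$
with coefficients
$$(\omega_t,\alpha_{t,1},\dots,\alpha_{t,q},\beta_{t,1},\dots,\beta_{t,p})'=\exp f(x+t\lambda).\tag{2.2}$$
The exponential acts componentwise. The continuous function $f:\mathbb T^m\to\mathbb R^d$ is the *profile*, $\lambda\in\mathbb T^m$ is the vector of *frequencies* (reciprocals of the periods), and $x\in\mathbb T^m$ is the *phase*. Every P-GARCH model with positive coefficients has this form with $m=1$ and $\lambda=1/S$. We call $\lambda$ *nonresonant* if $k'\lambda\notin\mathbb Z$ for all $k\in\mathbb Z^m\setminus\{0\}$.

The vector $Y_t=(y_t^2,\dots,y_{t-q+1}^2,h_t,\dots,h_{t-p+1})'$ satisfies $Y_t=A_tY_{t-1}+B_t$. Row $q+1$ of $A_t$ is $(\alpha_{t,1},\dots,\alpha_{t,q},\beta_{t,1},\dots,\beta_{t,p})$, row $1$ is $\eta_t^2$ times row $q+1$, and the other rows shift coordinates. With $(e_i)$ the canonical basis, $B_t=\omega_t(\eta_t^2e_1+e_{q+1})$. Define
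$$\gamma(\lambda,f)=\inf_{N\ge1}\frac1N\sup_xE\log\|A_N\cdots A_1\|.$$
For nonresonant $\lambda$, the supremum over $x$ may be replaced by the integral (see Appendix A).

**Theorem 2.1.** *If $\gamma(\lambda,f)<0$, then for every phase the series*
$$Y_t=\sum_{k\ge0}A_t\cdots A_{t-k+1}B_{t-k}\tag{2.3}$$
*converges a.s. and gives the only solution of (2.1) that is bounded in probability. Conversely, if $\lambda$ is nonresonant and (2.1) has a solution for every phase, then $\gamma(\lambda,f)<0$.*

As in the periodic case, existence implies a moment of small order. We need this uniformly in the parameters, with the uniform topology on profiles.

**Theorem 2.2.** *If $\gamma(\lambda^0,f^0)<0$, there is $\delta\in(0,1/2]$ such that, for all phases and all $(\lambda,f)$ in a neighborhood of $(\lambda^0,f^0)$,*
$$E|A_t\cdots A_{t-k+1}B_{t-k}|^\delta\le C\rho^k.\tag{2.4}$$
*On this neighborhood $\gamma<0$, $E|Y_t|^\delta\le C$, and each $Y_t$ is continuous in probability in $(x,\lambda,f)$.*

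## 3. Asymptotic behavior and optimality of the QMLE

Fix an integer $s\ge3m$ and $R>0$. The parameter space is $\Theta=\Lambda\times\mathcal F$. Here $\Lambda\subset\mathbb T^m$ is compact, and $\mathcal F$ is a uniformly closed subset of $\{f:\|f\|_s\le R\}$ that is invariant under the translations $f\mapsto f(\cdot+z)$. Thus $\Theta$ is compact, and the phase can be absorbed into the profile.

We observe $y_1,\dots,y_n$ from (2.3) with phase $0$. To obtain locally uniform statements, we let the true parameter be any sequence $(\lambda_n,f_n)\in\Theta$ converging to $(\lambda^0,f^0)$. The constant sequence is a special case.

Let $\tilde h_t(\lambda,f)$ be computed from the observations by the recursion (2.1)–(2.2) with $x=0$, started from arbitrary fixed nonnegative initial values. The QMLE is any measurable minimizer
$$(\hat\lambda,\hat f)\in\arg\min_{(\lambda,f)\in\Theta}\sum_{t=1}^n\Big(\frac{y_t^2}{\tilde h_t(\lambda,f)}+\log\tilde h_t(\lambda,f)\Big).$$

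Let $\boldsymbol\beta_t$ be the companion matrix with first row $(\beta_{t,1},\dots,\beta_{t,p})$, and let $Z_t=(1,Y_{t-1}')'$. Consistency rests on the following assumptions.

**A1:** $\gamma(\lambda^0,f^0)<0$, and for each $(\lambda,f)\in\Theta$ there is $N$ with $\sup_x\|\boldsymbol\beta_N\cdots\boldsymbol\beta_1\|<1$.

**A2:** Under $(\lambda^0,f^0)$ and for every phase, $a'Z_0=0$ a.s. implies $a=0$.

**A3:** No $f\in\mathcal F$ is invariant under a nonzero translation of $\mathbb T^m$. The identity is the only $U\in GL_m(\mathbb Z)$ with $U\lambda^0\in\Lambda$ and $f^0\circ U^{-1}\in\mathcal F$.

Assumption A1 is the counterpart of the stationarity and invertibility assumption of Aknouche and Bibi (2007). Assumption A2 identifies the coefficients. Assumption A3 excludes multiples of the periods and fixes the labeling of the frequencies. Its second part is automatic for $m=1$, $\Lambda=[0,1/2]$ and $0<\lambda^0<1/2$.

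**Theorem 3.1.** *Under A1–A2,*
$$\frac1n\sum_{t=1}^n|\hat f(t\hat\lambda)-f_n(t\lambda_n)|^2\to0\quad\text{in probability}.$$
*If moreover A3 holds and $\lambda^0$ is nonresonant, then $n(\hat\lambda-\lambda_n)\to0$ and $\|\hat f-f_n\|_0\to0$ in probability.*

**Remarks**

1) Suppose $\eta_t^2$ is nondegenerate. Then $y_t^2$ is not a function of the past, so expansions in $1,y_{-1}^2,y_{-2}^2,\dots$ have unique coefficients. Write $h_{-j}=c_j+\sum_l\psi_{jl}y_{-l}^2$, where $\psi_{jl}>0$ for $l>j$ and $\psi_{jl}=0$ otherwise. Then A2 says that $(\psi_{jl})_{j\le p,\,l>q}$ has rank $p$ at every phase. This always holds if $p=1$ or $q=1$.

2) Assumption A2 cannot be replaced by the season-by-season coprimeness used in Aknouche and Bibi (2007). Let $h_t=1+a_ty_{t-1}^2+bh_{t-1}$, with $(a_t)$ positive of period $2$, $a_1\ne a_2$ and $a_t+b<1$. For every $c\in(0,b)$ the same process satisfies
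$$h_t=1+c+a_ty_{t-1}^2+ca_{t-1}y_{t-2}^2+(b-c)h_{t-1}+cb\,h_{t-2}.$$
The polynomials $z(a_t+ca_{t-1}z)$ and $(1+cz)(1-bz)$ have no common root, yet $c$ is not identified.

3) One may take for $\mathcal F$ all profiles with $\|f\|_s\le R$ whose $\beta$ coefficients sum to at most $1-\epsilon$ and which satisfy $\|f(\cdot+z)-f\|_0\ge\epsilon\,\mathrm{dist}(z,\mathbb Z^m)$ for all $z$.

The limit law needs two further assumptions. The profile $f^0$ need not be interior to $\mathcal F$.

**A4:** $\lambda^0$ is an interior point of $\Lambda$.

**A5:** $E\eta_t^4<\infty$.

Under $(\lambda^0,f^0)$ and phase $x$, let $\dot h_t\in\mathbb R^m$ be the causal solution of
$$\dot h_t=\{\nabla(\exp f^0)(x+t\lambda^0)\}'Z_t+\sum_{j=1}^p\beta_{t,j}\dot h_{t-j},\qquad\text{and put}\qquad J=\int_{\mathbb T^m}E\Big(\frac{\dot h_0\dot h_0'}{h_0^2}\Big)dx.$$
The arithmetic of a frequency at sample size $n$ is measured by
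$$r_n(\lambda)=\sup_{k\in\mathbb Z^m\setminus\{0\}}|k|^{-s}\big(1\vee n\|k'\lambda\|_{\mathbb T}\big)^{-2/3}.$$
Note that $r_n(\lambda_n)\to0$ whenever $\lambda^0$ is nonresonant.

**Theorem 3.2.** *Assume A1–A5 and let $\lambda^0$ be nonresonant. Then $J$ is positive definite and*
$$n(\hat\lambda-\lambda_n)=n^{-1/2}\mathcal Z_n+O_P\big(r_n(\lambda_n)\big),\qquad\mathcal Z_n\leadsto N\big(0,\,12(E\eta_t^4-1)J^{-1}\big).\tag{3.1}$$
*Moreover,*
$$\|\hat f-f_n\|_{L^2}=O_P\big(n^{-s/(2s+m)}+r_n(\lambda_n)\big).\tag{3.2}$$

The arithmetic term reflects a real obstruction. If $n\|k'\lambda\|_{\mathbb T}$ is small, the phases $\lambda,\dots,n\lambda$ lie in thin strips. A change of frequency stretches the strips, and a smooth change of the profile undoes the stretching exactly.

To state optimality, call $(\lambda_n,f_n)\in\Theta$ *$\kappa$-local* if $f_n\to f^0$ uniformly and $\lambda_n-\lambda^0=O(n^{-1-\kappa/2})$. An estimator $T_n$ *attains the rate $n^{1+\kappa}$* if $n^{1+\kappa}(T_n-\lambda_n)$ is tight under every $\kappa$-local sequence. It is *regular* if $n^{3/2}(T_n-\lambda_n)$ has one and the same limit law under all $\frac12$-local sequences. The estimator $T_n$ is allowed to depend on $(\lambda^0,f^0)$. The next assumption is used only for lower bounds.

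**A6:** $\eta_t$ is Gaussian, $\|f^0\|_s<R$, and $\mathcal F$ contains every $g$ with $\|g\|_s\le R$ that is uniformly close enough to $f^0$.

**Theorem 3.3.** *Assume A1–A5, with $\lambda^0$ resonant or not.*

*(i) Let $0<\kappa\le1/2$. If*
$$\inf_{k\ne0}|k|^{s/\kappa}\|k'\lambda^0\|_{\mathbb T}>0,\tag{3.3}$$
*the QMLE attains the rate $n^{1+\kappa}$. If (3.3) fails and A6 holds, no estimator attains it.*

*(ii) If*
$$|k|^{2s}\|k'\lambda^0\|_{\mathbb T}\to\infty\quad\text{as }|k|\to\infty,\tag{3.4}$$
*the QMLE is regular, with limit $N(0,12(E\eta_t^4-1)J^{-1})$. If (3.4) fails and A6 holds, no regular estimator exists.*

*(iii) Under A6, no estimator attains a rate $n^{1+\kappa}$ with $\kappa>1/2$. The limit of any regular estimator is the convolution of $N(0,24J^{-1})$ with a probability law. Hence the QMLE is efficient whenever a regular estimator exists.*

Since $\sum_{k\neq0}|k|^{-2s}<\infty$, the Borel–Cantelli lemma shows that (3.4) holds for almost every $\lambda^0$.

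For one period, let $\vartheta(S)\in[2,\infty]$ be the irrationality exponent of $S$: the supremum of the $\vartheta$ for which $|S-a/k|<k^{-\vartheta}$ for infinitely many fractions $a/k$. It satisfies $\vartheta(1/S)=\vartheta(S)$ and equals $2$ for algebraic irrationals (Roth, 1955). For $u\geq2$, the set $\{\vartheta\ge u\}$ has Hausdorff dimension $2/u$ (Jarník, 1929; Besicovitch, 1934). These facts and Theorem 3.3 give the following.

**Corollary 3.4.** *Assume A1–A6 with $m=1$, and let $S=1/\lambda^0$ be irrational. The supremum of the attainable rate exponents is*
$$1+\min\Big\{\frac12,\ \frac{s}{\vartheta(S)-1}\Big\},$$
*and the supremum for the QMLE is the same. If $\vartheta(S)<2s+1$, in particular if $S$ is algebraic, then $n^{3/2}(1/\hat\lambda-S)\leadsto N(0,24S^4/J)$. The periods violating (3.4) form a set of Hausdorff dimension $2/(2s+1)$.*

Integer periods violate (3.3) for every $\kappa$. Their seasonal coefficients are nevertheless estimated consistently without knowledge of $S$, by Theorem 3.1.

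As an illustration, take the first-order model with $\exp f^0=(\omega,\alpha,\beta)'$ and one irrational frequency. Here $A_t$ has rank one, and the existence condition becomes
$$\int_0^1E\log\{\alpha(x)\eta_0^2+\beta(x)\}\,dx<0.$$
It allows explosive dynamics over part of the cycle, and it allows $Ey_t^2=\infty$. Let $\eta_t^2$ be nondegenerate with finite variance, let $\Lambda=[0,1/2]$, and take $\mathcal F$ as in Remark 3 with $s=3$. Then A1–A5 hold, and the QMLE of the period is asymptotically normal at rate $n^{3/2}$ whenever $\vartheta(S)<7$. Under A6, no estimator attains that rate when $\vartheta(S)>7$.

## 4. Appendix. Proofs

### 4.1 Appendix A. Proofs for Section 2

#### Proof of Theorem 2.2

Put $\Pi_N=A_N\cdots A_1$ and $\phi_N(x)=E\log\|\Pi_N\|$. We have
$$c^N\le\prod_{t=1}^N\beta_{t,1}\le\|\Pi_N\|\le C^N\prod_{t=1}^N(1+\eta_t^2).\tag{A.1}$$
Choose $N$ with $\sup_x\phi_N<0$ at $(\lambda^0,f^0)$. The inequality $e^z\le1+z+z^2e^{|z|}$ and (A.1) give $E\|\Pi_N\|^\delta\le1+\delta\phi_N(x)+C\delta^2$ for $\delta\le1/2$. Hence $\sup_xE\|\Pi_N\|^\delta<1$ for some $\delta$.

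By dominated convergence and compactness of $\mathbb T^m$, this supremum stays below a constant smaller than $1$ near $(\lambda^0,f^0)$. There $\gamma<0$ by Jensen's inequality. The pairs $(A_t,B_t)$ are independent, so splitting the product into blocks of length $N$ gives (2.4). The series (2.3) therefore converges a.s., and in $L^\delta$ uniformly in $(x,\lambda,f)$. Its terms are continuous in these parameters, which gives the remaining claims. ∎

#### Proof of Theorem 2.1

If $\gamma<0$, the preceding proof shows that (2.3) converges and that $A_t\cdots A_{t-k}\to0$ in probability. Iterating $Y_t=A_tY_{t-1}+B_t$ gives uniqueness.

Let $\lambda$ be nonresonant. By (A.1), $\phi_N$ is continuous. Also $\phi_{lN}(x)\le\sum_{i<l}\phi_N(x+iN\lambda)$. The averages $l^{-1}\sum_{i<l}\phi_N(x+iN\lambda)$ converge to $\int\phi_N$ uniformly in $x$, by Weyl's theorem. Thus $\gamma=\inf_NN^{-1}\int\phi_N$. This is the top Lyapunov exponent of the stationary ergodic sequence $(A_t)$ obtained by drawing $x$ uniformly, independently of $(\eta_t)$.

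If a solution exists, nonnegativity forces (2.3) to converge a.s. Let $\bar p=\max(p,q)$ and let $\mathbf 1$ be the vector of ones. Componentwise,
$$A_t\cdots A_{t-\bar p+1}\mathbf 1\le C\sum_{k<\bar p}A_t\cdots A_{t-k+1}B_{t-k}.$$
Indeed, at each date $u$ the initial entries $\mathbf 1$ contribute directly at most $C\omega_u$ to the volatility recursion, and after $\bar p$ steps none of them remains in the state. So $A_0\cdots A_{-k}\mathbf 1$ is bounded by a constant times $\bar p$ consecutive terms of a convergent series, and $A_0\cdots A_{-k}\to0$ a.s.

A stationary ergodic sequence of matrices with $E\log^+\|A_0\|<\infty$ whose products tend to zero a.s. has a negative top Lyapunov exponent (Bougerol and Picard, 1992, Lemma 3.4). Hence $\gamma<0$. ∎

### 4.2 Appendix B. Proofs of Theorems 3.1–3.3

We write $(\lambda,f)$ for $(\lambda_n,f_n)$ and take $n$ so large that Theorem 2.2 applies. Put $x_t=t\lambda$, $\bar t=(n+1)/2$ and $\tau_t=(t-\bar t)/n$.

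**A path expansion.** Substitute $y_u^2=\eta_u^2h_u$ in (2.1) and iterate. A *path* $\pi$ from date $t$ chooses one of the $d$ coefficients of that date. If it chooses $\omega_t$, it stops. If it chooses $\alpha_{t,i}$ or $\beta_{t,i}$, it moves to date $t-i$ and chooses again. Only finite paths are considered.

- The *weight* $W_\pi$ is the product of the chosen coefficients, each $\alpha_{u,i}$ being multiplied by $\eta_{u-i}^2$.
- The *depth* $|\pi|$ is $t$ minus the date of the last choice.
- The *head* consists of the choices up to and including the first one that is not a $\beta$. Its depth is denoted by $\ell(\pi)$.

The paths of depth $k$ have total weight $e_{q+1}'A_t\cdots A_{t-k+1}B_{t-k}$. Hence $\nu_t(\pi)=W_\pi/h_t$ is a random probability on paths, determined by $\eta_{t-1},\eta_{t-2},\dots$. We also write $\nu_t(\cdot)$ for expectation under it. Since $h_t\ge e^{-R}$, (2.4) gives, for every $a>0$,
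$$E\,\nu_t(|\pi|\ge k)^a\le C\rho^k,\tag{B.1}$$
with $C$ and $\rho$ depending on $a$. The conditional law $\nu_t^N=\nu_t(\cdot\mid|\pi|\le N)$ depends only on $\eta_{t-1},\dots,\eta_{t-N}$. Its total variation distance from $\nu_t$ is $\nu_t(|\pi|>N)$.

For $v=(v_1,\dots,v_n)\in(\mathbb R^d)^n$, put $v_t=0$ for $t\le0$, $|v|_\infty=\max_t|v_t|$ and $|v|_n^2=n^{-1}\sum_t|v_t|^2$. Let $h_t[v]$ be computed from the observations with coefficients $\exp(f(x_t)+v_t)$, starting from the true state $Y_0$. Put
$$L(v)=\sum_{t=1}^n\big(y_t^2/h_t[v]+\log h_t[v]\big).$$
Define $\tilde h_t[v]$ and $\tilde L(v)$ likewise from the artificial initial values.

Let $\mathcal E_{j,a}$ be the set of paths whose head chooses the $a$-th coefficient at date $t-j$. Put $v(\pi)=\sum_{j,a}v_{t-j,a}\mathbb 1_{\mathcal E_{j,a}}(\pi)$. The sum $\sum_\pi W_\pi e^{v(\pi)}$ satisfies the same recursion and initial condition as $h_t[v]$. Therefore
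$$u_t(v):=\log(h_t[v]/h_t)=\log\nu_t\big(e^{v(\pi)}\big).\tag{B.2}$$

Finally, let $\mathcal V_0$ be the set of sequences $v_t=g(t\mu)-f(x_t)$ with $(\mu,g)\in\Theta$. Let $\mathcal V$ be its convex hull, and let $\hat v\in\mathcal V_0$ correspond to the QMLE. The symbol $D$ denotes differentiation in $v$.

#### Proof of Theorem 3.1

Lemma B.1 supplies the bounds that replace moment conditions, and Lemma B.2 removes the initial values. Lemma B.3 is a quantitative form of identifiability, and Lemma B.4 is a uniform law of large numbers. Lemma B.5 recovers the frequencies from the coefficient sequence.

**Lemma B.1.** *Under A1 there are variables $H_t\ge e$, independent of $\eta_t$ and with $EH_t^\delta\le C$, such that for $v\in\mathcal V$, $k\geq0$ and $j=1,2,3$,*
$$\sum_{\ell(\pi)\ge k}W_\pi e^{v(\pi)}\le C\rho^kH_t,\qquad|D^ju_t(v)[w^1,\dots,w^j]|\le C(\log H_t)^j\prod_{i=1}^j|w^i|_\infty.$$

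**Proof.** The condition on $\boldsymbol\beta$ in A1 is open and $\Theta$ is compact. So for some $\rho_0<1$, uniformly on $\Theta$,
$$\|\boldsymbol\beta_t\cdots\boldsymbol\beta_{t-k+1}\|\le C\rho_0^{2k}.\tag{B.3}$$
With a larger $C$, this also holds when the coefficients follow one parameter up to date $0$ and another afterwards.

Put $H_t=e+\sum_{k\ge1}\rho_0^ky_{t-k}^2$. Then $EH_t^\delta\le C$ by Theorem 2.2. For $v\in\mathcal V_0$, the paths with $\ell(\pi)=k$ contribute
$$(\boldsymbol\beta_t\cdots\boldsymbol\beta_{t-k+1})_{11}\Big(\omega_{t-k}+\sum_i\alpha_{t-k,i}y_{t-k-i}^2\Big)\le C\rho_0^kH_t,$$
where the coefficients are those perturbed by $v$. This proves the first bound on $\mathcal V_0$. Its left side is convex in $v$, so it holds on $\mathcal V$.

Let $\nu_{t,v}$ be the probability proportional to $W_\pi e^{v(\pi)}$. Since $h_t[v]\ge e^{-R}$, we have $\nu_{t,v}(\ell\ge k)\le\min(1,C\rho_0^kH_t)$. Hence $\nu_{t,v}((1+\ell)^j)\le C(\log H_t)^j$. By (B.2), $D^ju_t(v)[w^1,\dots,w^j]$ is the joint cumulant of the $w^i(\pi)$ under $\nu_{t,v}$. As $|w(\pi)|\le(1+\ell(\pi))|w|_\infty$, the second bound follows. ∎

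**Lemma B.2.** *Under A1, $\tilde L(v)-L(v)$ and $D\tilde L(v)[w]-DL(v)[w]$ are $O_P(1)$ uniformly over $v\in\mathcal V_0$ and $|w|_\infty\le1$.*

**Proof.** Each of $h_t[v]$ and $\tilde h_t[v]$ is the sum of the value obtained from a zero initial state and a term linear in the initial state. By (B.3), the latter term is at most $C\rho^t(1+|Y_0|)$. Both terms are polynomials of degree at most $t$ in the $\exp v_{u,a}$, with nonnegative coefficients. The derivative of each in direction $w$ is thus at most $t$ times the term itself in absolute value.

Since $h_t[v],\tilde h_t[v]\ge e^{-R}$, the $t$-th summand of either difference is bounded by $Ct\rho^t(1+|Y_0|)(1+y_t^2)$. The sum of these bounds has a bounded moment of order $\delta/2$. ∎

**Lemma B.3.** *Under A1–A2, for large $n$ and all $v\in\mathcal V$,*
$$\frac1n\sum_{t=1}^nE\min(1,u_t(v)^2)\ge c|v|_n^2.$$

**Proof.** There is $c_1>0$ such that, for large $n$, all $t$ and all unit vectors $a$,
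$$P\big(|a'Z_t|\ge c_1,\ |Z_t|\le1/c_1\big)\ge c_1.\tag{B.4}$$
Indeed, $Z_t$ has the law of $Z_0$ under phase $x_t$. If (B.4) failed, compactness and the continuity in Theorem 2.2 would give a phase and a unit vector contradicting A2.

Put $a_t=\exp(f(x_t)+v_t)-\exp f(x_t)$, so that $|a_t|\ge c|v_t|$. Put $\Delta_t=h_t[v]-h_t=h_t(e^{u_t(v)}-1)$, which vanishes for $t\le0$. Subtracting the two recursions gives
$$a_t'Z_t=\Delta_t-\sum_{j=1}^p\beta^v_{t,j}\Delta_{t-j},$$
where the $\beta^v_{t,j}$ are the perturbed coefficients.

Suppose $v_t\ne0$ and consider the event in (B.4) with $a=a_t/|a_t|$. On it, $h_t,\dots,h_{t-p}\le C$. So either $|u_{t-j}(v)|\ge1$ for some $0\le j\le p$, or $|v_t|\le C\sum_{j=0}^p|u_{t-j}(v)|$. As $|v_t|\le C$, in both cases $\sum_{j=0}^p\min(1,u_{t-j}(v)^2)\ge c|v_t|^2$. Take expectations and sum over $t$. ∎

**Lemma B.4.** *Let $\Psi_t(v)=(1-\eta_t^2)u_t(v)+\frac13\eta_t^2\min(1,u_t(v)^2)$. Under A1,*
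$$\sup_{v\in\mathcal V_0}\Big|\frac1n\sum_{t=1}^n\{\Psi_t(v)-E\Psi_t(v)\}\Big|=o_P(1).$$

**Proof.** Fix $\epsilon>0$. Put $h_t^N[v]=\sum_{|\pi|\le N}W_\pi e^{v(\pi)}$ and $u_t^N(v)=\log(h_t^N[v]/h_t^N[0])$. By Lemma B.1, for every $k$,
$$0\le h_t[v]-h_t^N[v]\le C\rho^kH_t+e^{Ck}\sum_{|\pi|>N}W_\pi,\qquad e^{-R}\le h_t^N[v]\le h_t[v]\le CH_t.$$
By (2.4), $\sup_v|u_t(v)-u_t^N(v)|\to0$ in probability as $N\to\infty$, uniformly in $t$ and $n$. This supremum is at most $C\log H_t$, so the convergence also holds in $L^1$.

Replace $u_t$ by $u_t^N$ in $\Psi_t$ and truncate the result at $\pm K$. For large $N$ and $K$ we get bounded functions $\bar\Psi_t(v)$ of $\eta_t,\dots,\eta_{t-N}$ with $E\sup_v|\Psi_t(v)-\bar\Psi_t(v)|\le\epsilon$.

We have $|g(t\mu)-\tilde g(t\tilde\mu)|\le C\|g-\tilde g\|_0+Cn|\mu-\tilde\mu|$. So $\mathcal V_0$ has an $\epsilon$-net for $|\cdot|_\infty$ with at most $C_\epsilon n^m$ points. Apply Hoeffding's inequality on each residue class of $t$ modulo $N+1$, and take a union bound. This shows that the centered averages of $\bar\Psi_t$ tend to zero in probability, uniformly on the net.

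Finally, $|\Psi_t(v)-\Psi_t(\tilde v)|\le C(1+\eta_t^2)(\log H_t)|v-\tilde v|_\infty$ by Lemma B.1. The supremum in the lemma is therefore at most $o_P(1)$ plus a variable of mean at most $C\epsilon$. ∎

**Lemma B.5.** *Assume A3 and let $\lambda^0$ be nonresonant. If nonrandom $(\mu_n,g_n)\in\Theta$ satisfy $n^{-1}\sum_t|g_n(t\mu_n)-f_n(t\lambda_n)|^2\to0$, then $n(\mu_n-\lambda_n)\to0$ and $g_n\to f^0$ uniformly.*

**Proof.** Passing to subsequences, we may assume that $(\mu_n,g_n)\to(\mu,g)\in\Theta$. We may also assume that the empirical law of $(t\lambda_n,t\mu_n)$, $1\le t\le n$, converges weakly on $\mathbb T^m\times\mathbb T^m$. The limit is supported in $\{(x,y):f^0(x)=g(y)\}$. It is invariant under the closed group $\Gamma$ generated by $(\lambda^0,\mu)$. Thus, for each $(x^*,y^*)$ in its support,
$$f^0(x^*+x)=g(y^*+y)\quad\text{for all }(x,y)\in\Gamma.\tag{B.5}$$

The first projection of $\Gamma$ is onto, by nonresonance. If $(x,0)\in\Gamma$, then (B.5) shows that $f^0$ is invariant under translation by $x$, so $x=0$. The second projection is therefore injective. Its image is a closed subgroup of dimension at least $m$, so it is onto. The same argument applied to $g$ shows that the first projection is injective.

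Hence $\Gamma$ is the graph of a continuous automorphism $U\in GL_m(\mathbb Z)$. Then $U\lambda^0=\mu\in\Lambda$, and $f^0\circ U^{-1}$ is a translate of $g$. By A3, $U$ is the identity.

Now $g(\cdot+y^*-x^*)=f^0$, so by A3 the difference $y^*-x^*$ takes a single value $z$ on the support. The empirical law of $t(\mu_n-\lambda_n)$ thus converges to the point mass at $z$. Let $b_n$ be a coordinate of $n(\mu_n-\lambda_n)$. Since $b_n/n\to0$,
$$\Big|\frac{\sin\pi b_n}{\pi b_n}\Big|=\Big|\frac1n\sum_{t=1}^n\mathrm e(tb_n/n)\Big|+o(1)\to1.$$
Therefore $b_n\to0$, $z=0$ and $g=f^0$. ∎

**Completion of the proof.** For all real $u$, $e^{-u}-1+u\ge\frac13\min(1,u^2)$. Since $\tilde L(\hat v)\le\tilde L(0)$, Lemmas B.2–B.4 give
$$O_P(1)\ge L(\hat v)-L(0)=\sum_t\{\eta_t^2(e^{-u_t(\hat v)}-1)+u_t(\hat v)\}\ge\sum_t\Psi_t(\hat v)\ge cn|\hat v|_n^2-o_P(n).$$
This is the first claim. Choose $\epsilon_n\to0$ with $P(|\hat v|_n\le\epsilon_n)\to1$. Lemma B.5 applies to every nonrandom sequence of parameters with $|v|_n\le\epsilon_n$, and the second claim follows. ∎

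#### Proof of Theorem 3.2

Lemma B.6 contains the arithmetic. Lemmas B.7 and B.8 give a quadratic expansion of the criterion, and Lemma B.9 shows that the frequencies are nearly orthogonal to the profile. Of these lemmas, only the last uses nonresonance.

Put $r=r_n(\lambda)\in[n^{-2/3},1]$ and $Q=r^{-1/s}$. We identify a function $G$ on $\mathbb T^m$ with the sequence $(G(x_t))$, and write $\partial^jG$ for its derivatives of order $j$. For $\|G\|_s\le C$ and $0\le j<s$, the Gagliardo–Nirenberg inequalities (Nirenberg, 1959) give
$$\|\partial^jG\|_{L^{2s/(s-j)}}\le C\|G\|_{L^2}^{1-j/s},\qquad\|G\|_j\le C\|G\|_{L^2}^{(s-j)/(s+m/2)}.\tag{B.6}$$

**Lemma B.6.** *(a) For an integer $\sigma$ with $m/2<\sigma\le s$, and $l=0,1,2$,*
$$\Big|\frac1n\sum_t\tau_t^l\Big(\phi(x_t)-\int\phi\Big)\Big|\le CQ^{-\sigma}\|\partial^\sigma\phi\|_{L^2}.$$

*(b) If $\|G\|_s\le C$, then $|G|_n^2\ge\|G\|_{L^2}^2-Cr\|G\|_{L^2}$.*

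*(c) If also $\|\Phi\|_{s-1}\le C$, then $|n^{-1}\sum_t\tau_tG(x_t)'\Phi(x_t)|\le C(r+\|G\|_0^3)$.*

**Proof.** (a) Put $a_k=(1\vee n\|k'\lambda\|_{\mathbb T})^{-1}$. Summation by parts gives $|n^{-1}\sum_t\tau_t^l\mathrm e(k'x_t)|\le Ca_k$. By the definition of $r$,
$$n\|k'\lambda\|_{\mathbb T}\ge(Q/|k|)^{3s/2}\qquad\text{for }0<|k|<Q.$$

If $1\le K<Q/2$, the points $k'\lambda$ with $|k|\le K$ are therefore separated on the circle by at least $n^{-1}(Q/2K)^{3s/2}$. One of them is $0$, so $\sum_{0<|k|\le K}a_k^2\le C(K/Q)^{3s}$.

If $K\ge Q/2$, cover $\{|k|\le K\}$ by $C(K/Q)^m$ sets of diameter less than $Q$. Within each set the points $k'\lambda$ are $1/n$-separated, so each set contributes at most $C$ to $\sum a_k^2$. Hence $\sum_{0<|k|\le K}a_k^2\le C(K/Q)^m$.

Since $m<2\sigma<3s$, summing over dyadic $K$ gives $\sum_{k\ne0}|k|^{-2\sigma}a_k^2\le CQ^{-2\sigma}$. Expand $\phi$ in its Fourier series and apply the Cauchy–Schwarz inequality.

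(b) Leibniz's rule, Hölder's inequality and (B.6) give $\|\partial^s|G|^2\|_{L^2}\le C\|G\|_{L^2}$. Apply (a) with $l=0$ and $\sigma=s$.

(c) Let $\Phi_1$ be the convolution of $\Phi$, at scale $1/Q$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,s-2$ vanish. Then
$$\|\Phi-\Phi_1\|_0\le CQ^{1-s},\qquad\|\Phi_1\|_{s-1}\le C,\qquad\|\Phi_1\|_s\le CQ.$$
So $\|G'\Phi_1\|_s\le C(1+Q\|G\|_0)$. Since $\sum_t\tau_t=0$, part (a) bounds the quantity in (c) by $C(r+Q^{1-s}\|G\|_0)$. Finally, $Q^{1-s}\le r^{2/3}$ and $r^{2/3}\|G\|_0\le r+\|G\|_0^3$. ∎

For a sequence $v$, define
$$\|v\|_*=\inf\Big\{\max_t\|F_t\|_m+n\max_{t>1}\|F_t-F_{t-1}\|_m\Big\},$$
where the infimum is over functions $F_1,\dots,F_n$ on $\mathbb T^m$ with $v_t=F_t(x_t)$. For termwise products of scalar sequences, $\|vw\|_*\le C\|v\|_*\|w\|_*$. The lagged sequence $(v_{t-j})_{t>j}$ has an extension to $1\le t\le n$ of norm at most $\|v\|_*$: use the functions $F_{\max(t-j,1)}(\cdot-j\lambda)$.

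**Lemma B.7.** *Suppose $E|\sum_ta_t\xi_t|^2\le B^2n$ for all nonrandom complex $a_t$ with $|a_t|\le1$. Then there is a variable $\Xi$ with $E\Xi\le CB\sqrt n$ such that $|\sum_tv_t\xi_t|\le\Xi\|v\|_*$ for all scalar sequences $v$.*

**Proof.** Put
$$\Xi_u^2=\sum_{k\in\mathbb Z^m}(1+|k|)^{-2m}\Big|\sum_{t\ge u}\mathrm e(k'x_t)\xi_t\Big|^2.$$
Then $E\Xi_u^2\le CB^2n$. By the Cauchy–Schwarz inequality, $|\sum_{t\ge u}\phi(x_t)\xi_t|\le C\|\phi\|_m\Xi_u$ for every $\phi$. Write $F_t=F_1+\sum_{u=2}^t(F_u-F_{u-1})$ and take $\Xi=C(\Xi_1+n^{-1}\sum_{u\ge2}\Xi_u)$. ∎

Let $\mathcal S=DL(0)$ and $\mathcal H=D^2L(0)$. Put
$$d_t(v)=Du_t(0)[v]=\sum_{j,a}v_{t-j,a}\nu_t(\mathcal E_{j,a}),\qquad\langle v,w\rangle=\frac1n\sum_tE\,d_t(v)d_t(w).$$
The bilinear form $\langle\cdot,\cdot\rangle$ is nonrandom, and $\mathcal S(v)=\sum_t(1-\eta_t^2)d_t(v)$ is a martingale sum. By Lemma B.1 and A5, for nonrandom $v$ and $w$,
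$$|\langle v,w\rangle|\le C|v|_\infty|w|_\infty,\qquad E\mathcal S(v)^2\le Cn|v|_\infty^2.\tag{B.7}$$

**Lemma B.8.** *Under A1 and A5 there are $\epsilon_0>0$ and $K_n=O_P(1)$ such that, for all $v$ and $w$,*
$$|\mathcal S(v)|\le K_n\sqrt n\,\|v\|_*,\qquad|\mathcal H(v,w)-n\langle v,w\rangle|\le K_n\sqrt n\,\|v\|_*\|w\|_*.$$
*For $v\in\mathcal V$ with $|v|_\infty\le\epsilon_0$, also $|D^3L(v)[w^1,w^2,w^3]|\le K_nn\prod_i|w^i|_\infty$.*

**Proof.** The variables $\xi_t=(1-\eta_t^2)\nu_t(\mathcal E_{j,a})\mathbb 1_{t>j}$ are martingale differences. Since $\mathcal E_{j,a}\subset\{|\pi|\ge j\}$, (B.1) shows that Lemma B.7 applies with $B=C\rho^j$. Summing over $(j,a)$ proves the first bound.

Next, $\mathcal H(v,w)=\sum_{j,a,k,a^*}\sum_tv_{t-j,a}w_{t-k,a^*}X_t$, where, with indices suppressed,
$$X_t=(2\eta_t^2-1)\nu_t(\mathcal E_{j,a})\nu_t(\mathcal E_{k,a^*})+(1-\eta_t^2)\nu_t(\mathcal E_{j,a}\cap\mathcal E_{k,a^*}).$$
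Replacing $X_t$ by its mean turns $\mathcal H(v,w)$ into $n\langle v,w\rangle$. By (B.1), the $L^2$ norm of $X_t$ is at most $C\rho^{j\vee k}$.

For $l\ge1$, replacing $\nu_{t+l}$ by $\nu_{t+l}^{l-1}$ makes $X_{t+l}$ independent of $X_t$ and changes it by at most $C\rho^l$ in $L^2$. Hence $|\mathrm{Cov}(X_t,X_{t+l})|\le C\rho^{j\vee k}\rho^l$. Lemma B.7 applies to $(X_t-EX_t)\mathbb 1_{t>j\vee k}$ with $B^2=C\rho^{j\vee k}$. Summing over the indices proves the second bound.

By Lemma B.1, $|u_t(v)|\le C|v|_\infty\log H_t$. So $y_t^2/h_t[v]\le\eta_t^2H_t^{\delta/2}$ if $\epsilon_0$ is small. The third derivative of the $t$-th summand of $L$ is then bounded by $C(1+\eta_t^2H_t^{\delta/2})(\log H_t)^3\prod_i|w^i|_\infty$. The random factor has bounded mean. ∎

For $z\in\mathbb R^m$, define the sequence $w^z_t=\tau_t\nabla f(x_t)z$. It satisfies $\|w^z\|_*\le C|z|$.

**Lemma B.9.** *Under the assumptions of Theorem 3.2, for large $n$:*

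*(a) $\langle v,v\rangle\ge c|v|_n^2$ for all $v$, and $|w^z|_n^2\ge c|z|^2$.*

*(b) If $\|G\|_s\le C$, then $|\langle G,w^z\rangle|\le C|z|(r+\|G\|_0^3)$.*

*(c) $\langle w^{z_1},w^{z_2}\rangle\to z_1'Jz_2/12$, and $J$ is positive definite.*

*(d) $n^{-1/2}\mathcal S(w^z)\leadsto N(0,(E\eta_t^4-1)z'Jz/12)$.*

**Proof.** (a) The proof of Lemma B.3 uses only that $|v|_\infty$ is bounded. Apply it to $\epsilon v$, divide by $\epsilon^2$ and let $\epsilon\to0$. Since $|u_t(\epsilon v)|\le\epsilon t|v|_\infty$ by (B.2), dominated convergence gives the first inequality.

By Lemma B.6(a) and $Q\to\infty$, $|w^z|_n^2=\frac1{12}\|\nabla f^0z\|_{L^2}^2+o(1)|z|^2$. Here we used that $f_n\to f^0$ in $C^1$, by (B.6). By A3, $\nabla f^0z$ does not vanish identically for $z\ne0$. This gives the second inequality.

(b) Let $\mathbf p_j(x)=(\nu_0(\mathcal E_{j,a}))_{a\le d}$, computed under phase $x$, and put $M_{jk}(x)=E\,\mathbf p_j(x)\mathbf p_k(x)'$. We claim that
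$$\|M_{jk}\|_{s-1}\le C\rho^{j+k}.\tag{B.8}$$
A path makes at most $1+|\pi|$ choices. So each $x$-derivative of $W_\pi$ of order at most $s-1$ is bounded by $C(1+|\pi|)^sW_\pi$. Put $T=\nu_0((1+|\pi|)^{2s})$. By (B.1), $T$ has moments of all orders, uniformly in $x$.

The probability $\nu_0^N(\mathcal E_{j,a})$ is a ratio of finite sums of weights. Conditioning on $|\pi|\le N$ does not increase the mean of an increasing function of $|\pi|$. The quotient rule and the Cauchy–Schwarz inequality therefore bound the derivatives of this ratio, up to order $s-1$, by $CT^s\nu_0(|\pi|\ge j)^{1/2}$.

Hölder's inequality and (B.1) now give (B.8) for the functions $M_{jk}^N$ defined from $\nu_0^N$, uniformly in $N$. By (B.1), $M_{jk}^N\to M_{jk}$ uniformly in $(x,\lambda,f)$. This proves (B.8), and also that $M_{jk}$ is continuous in these parameters.

We have $\langle v,w\rangle=n^{-1}\sum_t\sum_{j,k}v_{t-j}'M_{jk}(x_t)w_{t-k}$. Take $w=w^z$ and reindex by $t-j$. For each $(j,k)$ this affects at most $j+k$ end terms, and $|\tau_{t-k}-\tau_{t-j}|\le(j+k)/n$. Hence
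$$\langle v,w^z\rangle=\frac1n\sum_t\tau_tv_t'\Phi(x_t)z+O\Big(\frac{|v|_\infty|z|}{n}\Big),\qquad\Phi(x)=\sum_{j,k}M_{jk}(x+j\lambda)\nabla f(x+(j-k)\lambda).\tag{B.9}$$
By (B.8), $\|\Phi\|_{s-1}\le C$. So (b) follows from Lemma B.6(c) and $r\ge1/n$.

(c) By (B.9) and Lemma B.6(a) with $\sigma=s-1$,
$$\langle w^{z_1},w^{z_2}\rangle=\tfrac1{12}z_1'\Big(\int(\nabla f)'\Phi\Big)z_2+o(1).$$
The integral equals $\sum_{j,k}\int\nabla f(x-j\lambda)'M_{jk}(x)\nabla f(x-k\lambda)\,dx$, and it converges to its value at $(\lambda^0,f^0)$. That value is $J$, because there $\dot h_0/h_0=\sum_j\nabla f^0(x-j\lambda^0)'\mathbf p_j(x)$. Positive definiteness follows from (a).

(d) The covariance bound in the proof of Lemma B.8 applies also to $\nu_t(\mathcal E_{j,a})\nu_t(\mathcal E_{k,a^*})$. With (c), it gives $n^{-1}\sum_td_t(w^z)^2\to z'Jz/12$ in probability. The squared summands of $\mathcal S(w^z)$ are bounded by the uniformly integrable variables $C(1-\eta_t^2)^2(\log H_t)^2$. Lindeberg's condition follows, and the martingale central limit theorem applies. ∎

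**Completion of the proof.** Put
$$b=n(\hat\lambda-\lambda),\qquad\hat g=\hat f(\cdot+\bar tb/n),\qquad G=\hat g-f,\qquad\varepsilon=|b|+\|G\|_{L^2}.$$
Then $\hat v_t=\hat g(x_t+\tau_tb)-f(x_t)$. By Theorem 3.1, $\varepsilon=o_P(1)$, and we work on the event that $\varepsilon$ is small. Since $s\ge3m$, (B.6) gives $\|G\|_0\le C\varepsilon^{6/7}$, $\|G\|_m\le C\varepsilon^{4/7}$ and $\|G\|_{m+1}=o_P(1)$. Taylor's formula then yields
$$|\hat v|_\infty\le C\varepsilon^{6/7},\quad\|\hat v\|_*\le C\varepsilon^{4/7},\quad\|\hat v-G\|_*\le C\varepsilon,\quad|\hat v-G-w^b|_\infty\le C\varepsilon^{11/7}.\tag{B.10}$$

*Step 1: a preliminary rate.* By Lemma B.6(b), Lemma B.6(c) with $\Phi=\nabla f$, and Lemma B.9(a),
$$|G+w^b|_n^2\ge\|G\|_{L^2}^2+c|b|^2-Cr\varepsilon-C\varepsilon^{25/7}.$$
With (B.10) and Lemma B.9(a), this gives $\langle\hat v,\hat v\rangle\ge c\varepsilon^2-Cr\varepsilon$.

Let $N=n^{1/(2s+m)}$ and $\varepsilon_n=N^{-s}$. Extend $\mathcal S$ linearly to complex sequences, and expand $G$ in its Fourier series. The Cauchy–Schwarz inequality gives
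$$|\mathcal S(G)|\le C(\|G\|_{L^2}+N^{-s})\Big(\sum_{k,a}\frac{|\mathcal S(\mathrm e(k'\cdot)e_a)|^2}{1+|k/N|^{2s}}\Big)^{1/2}.$$
By (B.7), the last sum has mean at most $CnN^m=Cn^2\varepsilon_n^2$. Also $|\mathcal S(\hat v-G)|\le CK_n\sqrt n\,\varepsilon$.

Now expand $L(\hat v)-L(0)$ to second order. Lemmas B.2 and B.8 give
$$c\varepsilon^2\le Cr\varepsilon+O_P(\varepsilon_n)(\varepsilon+\varepsilon_n)+O_P(n^{-1/2})(\varepsilon+\varepsilon^{8/7})+O_P(1)\varepsilon^{18/7}+O_P(1/n).$$
The term $O_P(1)\varepsilon^{18/7}$ is $o_P(1)\varepsilon^2$, and $n^{-1/2}\le\varepsilon_n$. Hence $\varepsilon=O_P(\varepsilon_n+r)$. As $\|\hat f-f\|_{L^2}\le C\varepsilon$, this proves (3.2).

*Step 2: the frequency score.* By A4 and the translation invariance of $\mathcal F$, the parameter
$$\big(\hat\lambda+z/n,\ \hat f(\cdot-\bar tz/n)\big)$$
lies in $\Theta$ for all small $z$, with probability tending to one. Its log-coefficients at date $t$ are $\hat f(t\hat\lambda+\tau_tz)$. The first-order condition at $z=0$ gives, for every $z\in\mathbb R^m$,
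$$D\tilde L(\hat v)[\hat w]=0,\qquad\hat w_t=\tau_t\nabla\hat g(x_t+\tau_tb)z.$$
Fix $z$. Since $m+2\le s$,
$$|\hat w-w^z|_\infty\le C\varepsilon^{4/7},\qquad\|\hat w-w^z\|_*\le C(|b|+\|G\|_{m+1})=o_P(1).$$
Expanding $DL(\hat v)[\hat w]$ around $0$ and using Lemmas B.2 and B.8, we obtain
$$0=n^{-1}\mathcal S(w^z)+\langle\hat v,\hat w\rangle+o_P(n^{-1/2})+O_P(1)\varepsilon^{12/7}.$$
By (B.7), (B.10) and Lemma B.9(b),
$$\langle\hat v,\hat w\rangle=\langle w^b,w^z\rangle+O(r+\varepsilon^{10/7}).$$
Because $\varepsilon_n\le n^{-3/7}$, Step 1 gives $\varepsilon^{10/7}=O_P(n^{-30/49}+r)$, and $30/49>1/2$. Therefore
$$\langle w^b,w^z\rangle=-n^{-1}\mathcal S(w^z)+o_P(n^{-1/2})+O_P(r).$$
Let $z$ run through a basis of $\mathbb R^m$. Lemma B.9(c)–(d) and the Cramér–Wold device give (3.1). ∎

#### Proof of Theorem 3.3

The lower bounds rest on two lemmas. The first removes the effect of the unobserved past. The second constructs different frequencies that produce identical coefficients.

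**Lemma B.10.** *Assume A1 and A6, and let $(\lambda_n,f_n)\to(\lambda^0,f^0)$ in $\Theta$. Keep the coefficients at dates $1,\dots,n$, but replace the initial state $Y_0$ by the state $Y_0^0$ of the model $(\lambda^0,f^0)$. Then the law of the sample changes by $o(1)$ in total variation.*

**Proof.** By Theorem 2.2, $Y_0-Y_0^0\to0$ in probability. Condition on $(\eta_u)_{u\le0}$. Under both laws, $y_t$ is centered Gaussian given the earlier observations. As functions of those observations, the two variances are at least $e^{-R}$, and by (B.3) they differ by at most $C\rho^t|Y_0-Y_0^0|$.

When $|Y_0-Y_0^0|\le1$, the chain rule therefore bounds the conditional Kullback–Leibler divergence by $C|Y_0-Y_0^0|^2$. Pinsker's inequality and bounded convergence conclude the proof. ∎

**Lemma B.11.** *Under A6 there is $c_0>0$ with the following property. Suppose $k\ne0$, $n\|k'\lambda\|_{\mathbb T}\le1/8$ and $0<\zeta\le c_0|k|^{-s}$. Then there are $\mu\in\mathbb T^m$ and $g\in\mathcal F$ with $\|g-f^0\|_0\le C\zeta$ such that*
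$$g(t\mu)=f^0(t\lambda)\quad(1\le t\le n),\qquad\tfrac12\zeta\|k'\lambda\|_{\mathbb T}\le|\mu-\lambda|\le2\zeta\|k'\lambda\|_{\mathbb T}.$$

**Proof.** Let $\chi$ be smooth and $1$-periodic, with $\chi(u)=u$ for $|u|\le1/4$. Let $a$ be the representative of $k'\lambda$ modulo $1$ with $|a|=\|k'\lambda\|_{\mathbb T}$. With $c_0\le1/2$, put
$$a^*=\frac{a}{1-\zeta k_1},\qquad\mu=\lambda+\zeta a^*e_1,\qquad g(x)=f^0\big(x-\zeta\chi(k'x)e_1\big).$$
Then $\frac12|a|\le|a^*|\le2|a|$ and $k'\mu\equiv a^*$ modulo $1$. For $1\le t\le n$ we have $|ta^*|\le1/4$, so
$$g(t\mu)=f^0(t\mu-\zeta ta^*e_1)=f^0(t\lambda).$$
Moreover $\|\zeta\chi(k'\cdot)\|_s\le Cc_0$. The chain rule gives $\|g\|_s\le\|f^0\|_s+Cc_0$, and clearly $\|g-f^0\|_0\le C\zeta$. By A6, $g\in\mathcal F$ if $c_0$ is small. ∎

**Upper bounds in (i) and (ii).** Each of (3.3) and (3.4) implies that $\lambda^0$ is nonresonant. Put $\epsilon_n=n|\lambda_n-\lambda^0|$. For $|k|\le1/\epsilon_n$, the numbers $n\|k'\lambda_n\|_{\mathbb T}$ and $n\|k'\lambda^0\|_{\mathbb T}$ differ by at most $1$. Hence
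$$r_n(\lambda_n)\le2r_n(\lambda^0)+\epsilon_n^s.$$
Along a $\kappa$-local sequence, $\epsilon_n^s=o(n^{-\kappa})$ because $s\ge3$.

Under (3.3),
$$r_n(\lambda^0)\le\sup_{k\ne0}|k|^{-s}(n\|k'\lambda^0\|_{\mathbb T})^{-\kappa}=O(n^{-\kappa}).$$
Under (3.4), the same bound with $\kappa=1/2$ shows that the terms with large $|k|$ are an arbitrarily small multiple of $n^{-1/2}$. Each remaining term is $O(n^{-2/3})$, so $r_n(\lambda^0)=o(n^{-1/2})$. In both cases (3.1) gives the claim.

**Lower bound in (i).** It suffices to find two $\kappa$-local sequences, with frequencies $\lambda_n$ and $\mu_n$, that have the same coefficients at dates $1,\dots,n$ and for which $n^{1+\kappa}|\mu_n-\lambda_n|$ is unbounded. By Lemma B.10, their sample laws are $o(1)$ apart in total variation. No estimator can then be tight around both frequencies at that rate. In the constructions below, the frequencies lie in $\Lambda$ for large $n$, by A4.

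Suppose $\lambda^0$ is nonresonant. Take a sequence of $k$ with $|k|^{s/\kappa}\|k'\lambda^0\|_{\mathbb T}\to0$, and consider the sample sizes
$$n=\big\lfloor1/(8\|k'\lambda^0\|_{\mathbb T})\big\rfloor.\tag{B.11}$$
Then $n\to\infty$ and $n^\kappa|k|^{-s}\to\infty$. Apply Lemma B.11 with $\lambda=\lambda^0$ and $\zeta=\min(c_0|k|^{-s},n^{-\kappa/2})$. It gives $\zeta/32\le n|\mu_n-\lambda^0|\le\zeta/4$, and $n^\kappa\zeta\to\infty$. For all other sample sizes use $(\lambda^0,f^0)$. This sequence and the constant one are as required.

Suppose instead that $k'\lambda^0\in\mathbb Z$ for some fixed $k\ne0$. Apply the lemma with $\lambda=\lambda_n=\lambda^0+n^{-1-\kappa/2}k$ and $\zeta=n^{-\kappa/4}$. Then $|\mu_n-\lambda_n|$ has exact order $n^{-1-3\kappa/4}$, as required.

**Lower bound in (ii).** The resonant case follows from (i) with $\kappa=1/2$. Otherwise, take $|k|\to\infty$ with $|k|^{2s}\|k'\lambda^0\|_{\mathbb T}$ bounded, and define $n$ by (B.11). Then $c_0|k|^{-s}\ge cn^{-1/2}$, so Lemma B.11 applies with $\lambda=\lambda^0$ and $\zeta=cn^{-1/2}$.

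Along a subsequence, $n^{3/2}(\mu_n-\lambda^0)\to z\ne0$, while the two sample laws are $o(1)$ apart. The limit law of a regular estimator would then be invariant under translation by $z$. No probability law on $\mathbb R^m$ has this property.

**Proof of (iii).** For $z$ in a bounded set, consider the parameters
$$\big(\lambda^0+n^{-3/2}z,\ f^0(\cdot-\bar tn^{-3/2}z)\big),$$
which lie in $\Theta$ for large $n$. By Lemma B.10 we may start them all from $Y_0^0$, and we may regard $Y_0^0$ as observed.

Take $(\lambda^0,f^0)$ as the true parameter. The log-likelihood ratio is then exactly $-\frac12\{L(v)-L(0)\}$, where $v_t=f^0(x_t+n^{-1/2}\tau_tz)-f^0(x_t)$. Since $\|\sqrt n\,v-w^z\|_*\le Cn^{-1/2}$, Lemma B.8 shows that it equals
$$-\tfrac12n^{-1/2}\mathcal S(w^z)-\tfrac14\langle w^z,w^z\rangle+o_P(1),\tag{B.12}$$
uniformly for bounded $z$.

For $\kappa>1/2$, take $|z|=n^{1/2-\kappa_1}$ with $\max(1/2,\kappa/2)<\kappa_1<\kappa$. This sequence is $\kappa$-local. The quantity (B.12) tends to zero in probability, so the sample law is $o(1)$ in total variation from that under $(\lambda^0,f^0)$. The frequencies differ by $n^{-1-\kappa_1}$, so the rate $n^{1+\kappa}$ is not attainable.

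If a regular estimator exists, $\lambda^0$ is nonresonant by (ii). Then (B.12) and Lemma B.9, with $E\eta_t^4=3$, show that this submodel is locally asymptotically normal with information $J/24$. By the convolution theorem (Hájek, 1970), the limit of a regular estimator in such a model is the centered normal law with the inverse information as covariance, convolved with some probability law. This completes the proof. ∎

## References

Aknouche, A. and Bibi, A. (2007). Quasi-maximum likelihood estimation of periodic GARCH processes. arXiv:0709.2982.

Anosov, D. V. and Katok, A. B. (1970). New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.* 23.

Berkes, I., Horváth, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. *Bernoulli* 9.

Besicovitch, A. S. (1934). Sets of fractional dimensions (IV). *J. London Math. Soc.* 9.

Bollerslev, T. and Ghysels, E. (1996). Periodic autoregressive conditional heteroscedasticity. *J. Bus. Econom. Statist.* 14.

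Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. *Ann. Probab.* 20.

Castillo, I. (2007). Semi-parametric second-order efficient estimation of the period of a signal. *Bernoulli* 13.

Francq, C. and Zakoïan, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* 10.

Gassiat, E. and Lévy-Leduc, C. (2006). Efficient semiparametric estimation of the periods in a superposition of periodic functions with unknown shape. *J. Time Ser. Anal.* 27.

Golubev, G. K. (1988). Estimating the period of a signal of unknown shape corrupted by white noise. *Problems Inform. Transmission* 24.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* 14.

Hall, P., Reimann, J. and Rice, J. (2000). Nonparametric estimation of a periodic function. *Biometrika* 87.

Hannan, E. J. (1973). The estimation of frequency. *J. Appl. Probab.* 10.

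Jarník, V. (1929). Diophantische Approximationen und Hausdorffsches Mass. *Mat. Sbornik* 36.

Lévy-Leduc, C., Moulines, E. and Roueff, F. (2008). Frequency estimation based on the cumulated Lomb–Scargle periodogram. *J. Time Ser. Anal.* 29.

McGoff, K. and Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* 48.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95.

Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13.

Regnard, N. and Zakoïan, J.-M. (2010). Structure and estimation of a class of nonstationary yet nonexplosive GARCH models. *J. Time Ser. Anal.* 31.

Roth, K. F. (1955). Rational approximations to algebraic numbers. *Mathematika* 2.

Rüssmann, H. (1975). On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus. *Lecture Notes in Physics* 38.

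Serra, P. (2026). A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

Sun, Y., Hart, J. D. and Genton, M. G. (2012). Nonparametric inference for periodic sequences. *Technometrics* 54.

Vogt, M. and Linton, O. (2014). Nonparametric estimation of a periodic sequence in the presence of a smooth trend. *Biometrika* 101.

Walker, A. M. (1971). On the estimation of a harmonic component in a time series with stationary independent residuals. *Biometrika* 58.
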